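# How Much Does a Successive Simplicial Cover Remove? Two Thresholds for Covers with Equal Extension Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the cover technique of Horst, Thoai, and de Vries, a simplex is replaced by overlapping corner simplices and an inner simplex is deleted. Since a deleted point can remain in other branches, we ask how much of the initial $n$-simplex these deletions really remove. We answer this for large $n$ and for covers whose $n+1$ extension factors have a common value $\mu$. If the centers are barycenters and $\mu$ stays below a constant smaller than 2, then the removed fraction is exponentially small for exponentially many levels, however $\mu$ is adapted and whatever partitions are inserted. The constant 2 is best possible. For a concave quadratic objective, a fixed relative tolerance and centers with barycentric coordinates $o(1/\ln n)$, the fraction removed during an entire run tends to zero. If the same barycentric cover is repeated at every step, the threshold is a different constant, which lies between $e$ and 3.34. Hence shorter extensions can remove almost everything where longer ones remove almost nothing.

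**Key words.** Concave minimization, simplicial covers, branch and bound, $\gamma$-extension, residual set, fat Sierpiński simplex

## 1. Introduction and Brief Survey of Related Results

This article deals with a branching rule for the problem

(P) minimize $f(x)$, subject to $x\in D$,

where $f$ is concave and $D$ is a compact convex subset of an $n$-simplex $\Delta$. Classical simplicial methods refine $\Delta$ by partitions. On each simplex $M$ they bound $f$ from below by the affine function $\varphi_M$ which agrees with $f$ at the vertices (Horst, 1976; Horst and Tuy, 1990).

Horst, Thoai, and de Vries (1992) proposed a cover instead. Given $M=\operatorname{conv}\{v^0,\dots,v^n\}$ and a center $x^0\in\operatorname{int}M$, they extend the segments $[v^i,x^0]$ to points $s^i=v^i+\mu_i(x^0-v^i)$, $\mu_i>1$. The facet hyperplanes of the inner simplex $\bar M=\operatorname{conv}\{s^0,\dots,s^n\}$ cut overlapping corner simplices from $M$. If all values $f(s^i)$ are at least the incumbent value $\gamma$, then $\bar M$ is deleted. The method was motivated by the prospect of discarding much of the interior in this way. Its authors proved that, under safeguards, nested sequences of corners shrink to points. In their experiments, however, repeated covering was not reliably better than a switch to bisection.

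Their convergence theory does not say what the deletions achieve. A point which is deleted in one branch leaves the search only when it has been deleted in every branch. We therefore ask: *how long must the extensions be before a noticeable part of $\Delta$ disappears from the list of simplices?* We study the shape-preserving case $\mu_0=\dots=\mu_n=\mu$, which can always be enforced by using the smallest of the available factors.

Overlapping homothetic simplices also occur in the multidimensional bisection of Wood (1992) and in the regular refinements of G.-Tóth, Hendrix, Casado, and García (2016). The work closest to our question comes from fractal geometry. If one always uses the barycenter and the same $\mu$, the surviving points form the fat Sierpiński simplex with ratio $q=1-\mu/(n+1)$. Broomhead, Montaldi, and Sidorov (2004, Section 6) note that this set is all of $\Delta$ for $q\ge n/(n+1)$, i.e., $\mu\le1$. It is a null set for $q<(n+1)^{-1/n}$, i.e., for $\mu$ beyond about $\ln n$. They leave the intermediate range open. For $n=2$ they obtain interior points when $q\ge0.648$, and Jordan and Pollicott (2006) obtain positive measure for almost every $q$ in a further range; see also Sidorov (2007). These results do not give the limiting volume in high dimension, and they do not apply to covers chosen adaptively.

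In Section 2 we show that the threshold for adaptive covers is exactly 2, and that concave quadratic objectives force the factor below it. In Section 3 we determine the limiting volume for a constant factor, apart from one critical value $\mu^*\in[e,3.34]$. Section 4 contains an example and describes the limits of the results.

## 2. A Threshold for Adaptive Covers

Put $d=n+1$, write $|x|=\sum_i x_i$, and identify $\Delta$ with $\{x\in\mathbb R^d_+:|x|=1\}$. Let vol be the translation invariant volume on the hyperplanes $|x|=\text{const}$, normalized by $\operatorname{vol}\Delta=1$.

Let $z$ denote barycentric coordinates in $M$, and let $x^0=\sum\lambda_iv^i$. If all factors equal $\mu$, then $z_j(s^i)=\mu\lambda_j$ for $j\ne i$. The construction therefore takes the following form.

DEFINITION 2.1. The *uniform cover* of $M$ with center $x^0$ and factor $\mu>1$ consists of the corners
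$$M_i=\{x\in M:z_i\ge\mu\lambda_i\}\qquad(i\text{ such that }\mu\lambda_i<1)$$
and the inner simplex $\bar M=\{x:z_j\le\mu\lambda_j\ (j=0,\dots,n)\}$. It is *barycentric* if all $\lambda_i=1/d$.

DEFINITION 2.2. A *refinement* is a finite tree of simplices with root $\Delta$. The children of each inner node are either the corners of a uniform cover of that node or the members of an arbitrary simplicial partition of it. The *residual set* $R$ is the union of the leaves. The *scale* $\sigma(M)$ is the product of the ratios $1-\mu\lambda_i$ over the cover steps which lead from $\Delta$ to $M$.

Simplices fathomed by their lower bounds count as leaves. Thus $\Delta\setminus R$ is the part disposed of by the inner simplices alone.

A subset of $\mathbb R^d_+$ is a *lower set* if with $z$ it contains every $z'$ satisfying $0\le z'\le z$. Let $z$ be uniformly distributed in a box $\prod[0,b_j]$. We use two classical inequalities. By Harris (1960), every measurable lower set $B$ satisfies
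$$\Pr(z\in B,\ |z|\ge h)\le\Pr(z\in B)\Pr(|z|\ge h).\tag{1}$$
By Hoeffding (1963), for $t\ge0$ and either sign,
$$\Pr\Big(\pm\big(|z|-\tfrac12\textstyle\sum b_j\big)\ge t\Big)\le\exp\big(-2t^2/\textstyle\sum b_j^2\big).\tag{2}$$

THEOREM 2.1. *Let $0<\eta<1/2$, $0<\omega\le1/2$ and $0<\sigma_0\le1$. Suppose that every cover in a refinement satisfies $\mu\le2-2\eta$ and $\max\lambda_i\le\omega$, and is applied to a simplex of scale at least $\sigma_0$. Then*
$$\operatorname{vol}(\Delta\setminus R)\le\frac{2d}{\eta}\Big(1+\ln\frac1{\sigma_0}\Big)\exp\Big(-\frac{\eta^2}{8\omega}\Big).\tag{3}$$
*In particular, if $d\ge4$, the covers are barycentric with $\mu\le2-2\eta$, and each branch contains at most $k$ of them, then*
$$\operatorname{vol}(\Delta\setminus R)\le\frac{2d+8k}{\eta}\,e^{-\eta^2d/8}.\tag{4}$$

*Proof.* We attach a $d$-dimensional body to each deletion. The bodies will not overlap, and each will be very large compared with the volume which the deletion can remove.

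*Part I: pyramids.* Every node $M$ receives an apex $a=a(M)\in\mathbb R^d$ with $|a|<1$. Write points of $\mathbb R^d$ as $x=a+\sum z_j(v^j-a)$. Then the pyramid $\hat M=\operatorname{conv}(M\cup\{a\})$ is $\{z\ge0,\ |z|\le1\}$. On its base $M$, the $z_j$ are the barycentric coordinates.

Set $a(\Delta)=0$. Members of a partition inherit the apex. For a cover put $b_j=\mu\lambda_j$, and let the apex of $M_i$ be the point $z=b_ie_i$. Then $\hat M_i=\hat M\cap\{z_i\ge b_i\}$, and the coordinates belonging to $M_i$ are $(z-b_ie_i)/(1-b_i)$.

In both cases the edge vectors at the child's apex are nonnegative combinations of those at the parent's apex. With the depth $\delta(x)=1-|x|$, induction gives
$$\delta(x)=\sigma(M)(1-|z|),\qquad M\subset a(M)+\sigma(M)\Delta.\tag{5}$$

*Part II: nonoverlapping bodies.* We define polytopes $Q(M)\subset\hat M$, possibly empty, starting from $Q(\Delta)=\hat\Delta$. For a member $M'$ of a partition of $M$, put $Q(M')=Q(M)\cap\hat M'$. For a cover, put
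$$Q(M_i)=Q(M)\cap\{z_i\ge b_i,\ z_j\le b_j\ (j<i)\},$$
$$B(M)=Q(M)\cap\{z_j\le b_j\ (j=0,\dots,n)\}.$$
Decreasing the coordinates of a child decreases those of its parent. By induction, therefore, $Q(M)$ and $B(M)$ are lower sets in the coordinates of $M$.

At every step the new sets cover $Q(M)$ and overlap only in $d$-dimensional null sets. Consequently the bodies $B(M)$ overlap only in null sets. Moreover, every point of $\Delta\setminus R$ lies in some set $B(M)\cap M$, because $Q(M')\cap\Delta\subset M'$ for every leaf $M'$.

*Part III: the size of one body.* Normalize Lebesgue measure $\nu$ on $\mathbb R^d$ by $\nu(E)=\int\operatorname{vol}(E\cap\{\delta=t\})\,dt$. Fix a node at which a cover is applied, and write $B=B(M)$, $\sigma=\sigma(M)$ and $A=\operatorname{vol}(B\cap M)$.

Since $B$ is a lower set, its section at $|z|=h\le1$ has volume at least $h^nA$. Hence, by (5),
$$\nu\big(B\cap\{|z|\ge1-\eta/2\}\big)\ge\sigma A\int_{1-\eta/2}^1h^n\,dh\ge\frac{\sigma A\eta}{2d}.$$
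On the other hand $B\subset\prod[0,b_j]$, where $\frac12\sum b_j=\mu/2\le1-\eta$ and $\sum b_j^2\le4\omega$. By (1) and (2), the left side is at most $\nu(B)e^{-\eta^2/(8\omega)}$. Thus
$$A\le\frac{2d}{\eta}\,e^{-\eta^2/(8\omega)}\,\frac{\nu(B)}{\sigma}.$$

*Part IV: summation.* On $B(M)$ we have $\max\{\delta,\sigma_0\}\le\sigma(M)$. All bodies lie in $\hat\Delta$, whose sections have volume at most 1. Therefore
$$\sum_M\frac{\nu(B(M))}{\sigma(M)}\le\int_0^1\frac{dt}{\max\{t,\sigma_0\}}=1+\ln\frac1{\sigma_0},$$
which proves (3). For (4), take $\omega=1/d$ and $\sigma_0=(1-2/d)^k\ge e^{-4k/d}$. □

The constant 2 cannot be increased. To see this we keep all vertices on a grid, a device also used for regular refinements by G.-Tóth et al. (2016).

THEOREM 2.2. *Fix $\bar\mu>2$ and put $\theta=1/2-1/\bar\mu$. For all large $n$ there is a refinement of depth $O(n)$, consisting only of barycentric uniform covers with factors at most $\bar\mu$, such that $\operatorname{vol}R\le e^{1-\theta^2n}$.*

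*Proof.* Let $K=\lceil\theta^{-2}\rceil$ and $m=Kd$. All nodes will have the form $\{x\in\Delta:mx\ge u\}$ with $u\in\mathbb Z^d_+$, beginning with $u=0$. Put $r=m-|u|$.

If $r<d/\bar\mu$, the node is a leaf. Otherwise we use the factor $jd/r>1$, where $j=\lfloor r/d\rfloor+1$. This factor is at most 2 when $r\ge d$, and at most $\bar\mu$ when $r<d$. The corners belong to the vectors $u+je_i$. Since $r-j\le(1-1/d)r$, the depth is at most $d\ln(K\bar\mu)+1$.

For $x\in R$, the fractional parts of $mx_1,\dots,mx_n$ have a sum below $d/\bar\mu$. In these $n$ coordinates $\Delta$ has Lebesgue measure $m^n/n!$. The half-open unit grid cubes which meet it have total measure at most $(m+n)^n/n!$. Applying (2) in each cube, we obtain for large $n$
$$\operatorname{vol}R\le(1+n/m)^n\exp\big(-2(n\theta-1/\bar\mu)^2/n\big)\le e^{n/K}e^{1-2\theta^2n}\le e^{1-\theta^2n}.\qquad□$$

We return to problem (P). In the main iteration of Horst, Thoai, and de Vries (1992), the center is the point at which the lower bound of $M$ is attained. A simplex is refined only if this bound falls short of $\gamma$ by more than the tolerance. This leads to condition (6) below.

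COROLLARY 2.1. *Let $f$ be a concave quadratic function with $V=\max_\Delta(f-\varphi_\Delta)>0$, and let $0<\varepsilon<1$. Suppose that every cover in a refinement satisfies $\max\lambda_i\le\omega\le1/2$ and*
$$\varphi_M(x^0)\le\gamma-\varepsilon V,\qquad f(s^i)\ge\gamma\quad(i=0,\dots,n),\tag{6}$$
*where $\gamma$ may depend on the node. Then, regardless of the size of the refinement,*
$$\operatorname{vol}(\Delta\setminus R)\le\frac{8d}{\varepsilon}\Big(1+\frac12\ln\frac1\varepsilon\Big)\exp\Big(-\frac{\varepsilon^2}{128\,\omega}\Big).$$
*For fixed $\varepsilon$ this tends to zero if $\omega=o(1/\ln n)$.*

*Proof.* Let $-\psi$ be the quadratic part of $f$. Since $\sum\lambda_i(v^i-x^0)=0$, we have
$$g:=f(x^0)-\varphi_M(x^0)=\sum\lambda_i\psi(v^i-x^0)\ge0,$$
$$\sum\lambda_if(s^i)=f(x^0)-(\mu-1)^2g.$$
So (6) yields $\varepsilon V\le\mu(2-\mu)g$. By (5) and concavity, $\varphi_M\ge\varphi_{a+\sigma\Delta}$ on $M$, and hence $g\le\sigma^2V$.

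It follows that $\varepsilon\le\mu(2-\mu)\sigma^2$. In particular $\mu\le2-\varepsilon/2$ and $\sigma\ge\sqrt\varepsilon$. Apply Theorem 2.1 with $\eta=\varepsilon/4$ and $\sigma_0=\sqrt\varepsilon$. □

## 3. Covers with a Constant Factor

Now the barycentric uniform cover with one fixed factor $\mu<d$ is repeated indefinitely. Let $R_n(\mu)$ be the set of points which lie in a simplex of every level. Put
$$c=\mu/d,\qquad q=1-c,\qquad w_t=\mu q^t\ (t\in\mathbb N_0),\qquad w(T)=\sum_{t\in T}w_t.$$
The corners of $\Delta$ are its images under the maps $x\mapsto qx+ce_i$, and $R_n(\mu)$ is the attractor of these maps. Hence $x\in R_n(\mu)$ if and only if $\mathbb N_0$ can be split into sets $T_0,\dots,T_n$ with
$$w(T_i)=y_i:=d\,x_i\qquad(i=0,\dots,n).$$

This is a packing problem for the weights $w_t$. We describe its limit as in the probabilistic theory of bin packing (cf. Coffman and Lueker, 1991). The *intensity* of a random list assigns to each Borel set $E\subset(0,\infty)$ the expected number of entries in $E$. "Exponential" always means exponentially distributed with mean 1.

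DEFINITION 3.1. A number $\mu>0$ is *admissible* if there is a random sequence $Z_1,Z_2,\dots$ in $[0,\mu]$ whose sum is exponential and whose intensity is $ds/(\mu s)$ on $(0,\mu]$. Let $\mu^*$ be the supremum of the admissible numbers.

Three lemmas prepare the proof that $\mu^*$ is the threshold.

LEMMA 3.1. *Let $x\in\Delta$, and let $T_0,\dots,T_n$ be disjoint sets satisfying $w(T_i)\le y_i$, with equality for all but at most $k$ indices. Put $F=\mathbb N_0\setminus\bigcup T_i$. If $w(F\cap[t,\infty))\ge kw_t$ for all $t\in F$, then $x\in R_n(\mu)$.*

*Proof.* Distribute the elements of $F$ in increasing order. Since $w(\mathbb N_0)=d=\sum y_i$, the deficits $y_i-w(T_i)$ add up to $w(F\cap[t,\infty))$ when $t$ is next. At most $k$ of them are positive, so one is at least $w_t$. Add $t$ to the corresponding set. In the limit all deficits vanish. □

The next lemma represents numbers exactly, using only weights from prescribed windows. Fix $0<\epsilon<1/4$ and $0<\alpha_1<\alpha_2<\alpha_3$ with $\alpha_2+\alpha_3<1$. For $1<\mu\le\ln d$ put
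$$p=\Big\lfloor\frac{\alpha_1\ln d}{-\ln q}\Big\rfloor,\quad\theta=q^p,\quad h=\lceil d^{\alpha_2}\rceil,\quad L=d^{\alpha_3},\quad\ell=cL,$$
$$N=\lfloor(1-2\epsilon)hL\rfloor,\qquad W=\lceil(1+\epsilon)hL\rceil,\qquad G=\lceil d/N\rceil.$$
Then $\theta\ge d^{-\alpha_1}$. As $d\to\infty$, we have uniformly in $\mu$
$$\theta\sim d^{-\alpha_1},\qquad\theta h\to\infty,\qquad L/h\to\infty,\qquad h\ell\to0.$$

LEMMA 3.2. *The following holds for all large $d$, uniformly in $\mu$. Let $t_0\ge0$ and $S$ be integers with $W\le S\le p/G$. Then there are intervals $I_0,\dots,I_n\subset(0,2w_{t_0})$, each of length at least $\theta\ell w_{t_0}$, with this property: whenever numbers $r_i\in I_i$ are given for some of the indices, there are disjoint sets $T_i$ with $w(T_i)=r_i$ which lie in the union of the windows*
$$t_0+gS+kp+\{0,\dots,W-1\}\qquad(0\le g<G,\ k\ge0).\tag{7}$$

*Proof.* Let $J=[u,u+h\ell)$, where $u=(1-h\ell)/(1-\theta)\to1$. Divide $J$ into consecutive half-open cells $J_1,\dots,J_h$ of length $\ell$. Call a list of at most $N$ numbers in $J$ *spread* if every cell contains at most $(1-\epsilon)L$ of them.

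*Part I.* We show that for each spread list $(r_i)$ there are distinct $j_i\in\{0,\dots,W-1\}$ such that the numbers $r_i'=(r_i-q^{j_i})/\theta$ again form a spread list.

Let $K_a$ be the set of all $s$ with $(J_a-s)/\theta\subset J$. It is an interval of length $(\theta h-1)\ell$ contained in $[1-(1+\theta)h\ell,1]$, and $K_{a+1}=K_a+\ell$. With $m=\lceil\theta h\rceil$ define
$$A_a=\{j\in\mathbb N_0:\ j\equiv a\ (\mathrm{mod}\ m),\ q^j\in K_a\}.$$
These sets are disjoint, since $K_a$ is shorter than $m\ell$. Their elements are at most $(1+o(1))hL<W$.

Consecutive values $q^j$, $j\in A_a$, differ by $(1+o(1))cm$. Hence $\#A_a=(1+o(1))L$, and an interval of length $\theta\ell$ contains at most $(1+o(1))L/h$ of these values.

Independently for each $a$, map the entries lying in $J_a$ into $A_a$ by a uniformly random injection. This defines distinct $j_i$, and all $r_i'$ lie in $J$.

Fix a cell, let $\pi_i$ be the probability that $r_i'$ falls into it, and let $X$ count the entries which do. We have $\pi_i\le(1+o(1))/h$, and so $\mathbb EX\le(1-3\epsilon/2)L$. Two entries from the same $J_a$ both fall into the cell with probability at most $\pi_i\pi_{i'}\,\#A_a/(\#A_a-1)$. Entries from different cells are independent. Therefore
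$$\operatorname{Var}X\le\mathbb EX+\frac{(\mathbb EX)^2}{\min_a\#A_a-1}\le2L.$$
By Chebyshev's inequality, the probability that some cell receives more than $(1-\epsilon)L$ entries is at most $8h/(\epsilon^2L)<1$. So the required $j_i$ exist.

*Part II.* Iterating Part I, we write the members of any spread list as sums $\sum q^t$ over disjoint subsets of $\{0,\dots,W-1\}+p\mathbb N_0$.

Divide the indices $0,\dots,n$ into groups $g=0,\dots,G-1$ of size at most $N$. In each group assign cells $J_{a(i)}$ to the indices so that no cell is used more than $\lceil N/h\rceil\le(1-\epsilon)L$ times. For $i$ in group $g$ put $I_i=w_{t_0+gS}J_{a(i)}$. These intervals have the stated position and length, because $gS\le p$.

The numbers $r_i/w_{t_0+gS}$ of one group form a spread list. Represent them as above and shift the exponents by $t_0+gS$. Different groups use disjoint windows. □

LEMMA 3.3. *Fix $\mu>1$ and $0<b<\mu$. Let $Y$ be exponential, and let $(Z_j)$ be a random list of bounded length, possibly empty, with entries in $[b,\mu]$ and $\sum Z_j\le Y$. Put $\kappa=\Pr(\sum Z_j<Y)$. Suppose that the intensity of the list is at most $u(s)\,ds/s$, where $u\ge0$ and, for some $\eta>0$,*
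$$u(s)\le\frac1\mu-\eta,\qquad\frac1s\int_0^su\le\frac1\mu-\kappa-\eta\qquad(0<s\le\mu).\tag{8}$$
*Then $\operatorname{vol}R_n(\mu)\to1$ as $n\to\infty$.*

*Proof.* Apply Lemma 3.2 with $(\alpha_1,\alpha_2,\alpha_3)=(0.05,0.1,0.8)$, $\epsilon=1/8$, $t_0=p$ and $S=\lfloor p/G\rfloor$. Here $W$ has order $d^{0.9}$, and $S$ has order $d^{0.9}\ln d$. The intervals $I_i$ have length at least $d^{-0.3}$, and their midpoints $\rho_i$ are $O(d^{-0.05})$. The estimates on random quantities below hold with probability tending to one.

*Part I: a random point.* Take $d$ independent copies of the given data, with exponential variables $Y_0,\dots,Y_n$. Independently for each $i$, put $E_i=Y_i+\rho_i$ with probability $e^{-\rho_i}$. Otherwise erase the $i$-th list, and let $E_i$ be an exponential variable conditioned to be less than $\rho_i$.

The $E_i$ are independent and exponential. Thus $y_i=d\,E_i/\sum_jE_j$ defines a uniformly distributed point $x=y/d$ of $\Delta$. From $\max E_i\le2\ln d$ and $\sum E_i=d+O(d^{0.6})$ we get $y_i=E_i+O(d^{-1/3})$ for all $i$.

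*Part II: large weights.* Cut $[b,\mu]$ into $\lceil d^{1/3}\rceil$ equal intervals. Such an interval $I$ contains $(1+o(1))(d/\mu)\int_Ids/s$ weights $w_t$, a number of order $d^{2/3}$. The total number of list entries in $I$ has mean at most $d(1/\mu-\eta)\int_Ids/s$ and variance $O(d^{2/3})$.

By Chebyshev's inequality and a union bound, every interval contains at least as many weights as entries. Replace the entries by distinct weights from their own intervals. This gives disjoint sets $T_i'$. They avoid the windows (7), since $w_p<b$ for large $d$.

*Part III: exact representation.* Call $i$ *regular* if its list was not erased and has sum $Y_i$. For such $i$,
$$y_i-w(T_i')=\rho_i+O(d^{-1/3})\in I_i.$$
By Lemma 3.2, we can enlarge the regular sets $T_i'$ inside the windows so that they stay disjoint and have weight exactly $y_i$.

For the other indices $w(T_i')\le y_i$, because either $T_i'$ is empty or the deficit is at least $\rho_i-O(d^{-1/3})>0$. The number $k$ of these indices is at most $(\kappa+\eta/2)d$.

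*Part IV: unused weights.* Let $t\ge0$ and $s=w_t$. The weights with index at least $t$ add up to $sd/\mu$. The windows begin at least $S$ apart, so they account for at most
$$sW\Big(1+\frac1{1-q^S}\Big)=O\Big(\frac{sd}{\ln d}\Big).$$
The weights chosen in Part II account for nothing if $s<b$. If $s\ge b$, they account for at most $d\int_0^su+o(d)$. This follows from the law of large numbers, and it is uniform in $s$ by monotonicity.

By (8), the unused weights with index at least $t$ have sum at least $(\kappa+\eta-o(1))sd\ge ks$. Lemma 3.1 gives $x\in R_n(\mu)$. □

THEOREM 3.1. *We have $e\le\mu^*\le3.34$, and for fixed $\mu>1$,*
$$\lim_{n\to\infty}\operatorname{vol}R_n(\mu)=\begin{cases}1&\text{if }\mu<\mu^*,\\0&\text{if }\mu>\mu^*.\end{cases}$$

*Proof.* Parts I and II establish the limits, and Part III estimates $\mu^*$.

*Part I.* Let $1<\mu<\mu'$, where $\mu'$ is admissible with sequence $(Z_j)$ and sum $Y$. Since $\ln(\mu'/\mu)<\mu'/\mu-1$, there is $\eta>0$ with
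$$\frac1{\mu'}\ln\frac{\mu'}\mu+2\eta\le\frac1\mu-\frac1{\mu'}.\tag{9}$$
Let $\xi$ be independent of $(Z_j)$ and uniform on $[0,\tau]$. Consider the finite list of the numbers $e^\xi Z_j$ with $Z_j\ge b$. By the scale invariance of $ds/s$, its intensity is at most $ds/(\mu's)$. Its entries lie in $[b,e^\tau\mu']$. Its sum is $e^\xi Y_b$, where $Y_b\uparrow Y$ as $b\downarrow0$.

Passing to logarithms, we see that the total variation distance between the laws of $e^\xi Y_b$ and $e^\xi Y$ is at most $\mathbb E\min\{1,\tau^{-1}\ln(Y/Y_b)\}$. This tends to zero with $b$. The distance between the laws of $e^\xi Y$ and $Y$ tends to zero with $\tau$. Choosing first $\tau$ and then $b$, we can therefore couple the list with an exponential variable which equals its sum except on an event of arbitrarily small probability.

Erase the list on that event, and also when its length exceeds a large constant. Then strike out the entries above $\mu$. Their expected number is at most $(\tau+\ln(\mu'/\mu))/\mu'$. In this way we can achieve $\kappa\le\ln(\mu'/\mu)/\mu'+\eta$. By (9), condition (8) holds with $u\equiv1/\mu'$. Hence $\operatorname{vol}R_n(\mu)\to1$.

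*Part II.* We show that $\limsup\operatorname{vol}R_n(\mu)>0$ implies that $\mu$ is admissible.

For a uniform point of $\Delta$, the empirical distribution of $y_0,\dots,y_n$ converges in probability to the exponential law. Along a subsequence we can therefore select points of $R_n(\mu)$ whose empirical distributions converge to this law. For each of them fix sets $T_0,\dots,T_n$ and choose $i$ uniformly at random. Let $Y^{(n)}=y_i$, and let $Z^{(n)}$ be the decreasing sequence of the $w_t$, $t\in T_i$, padded with zeros.

Since $[0,\mu]^{\mathbb N}$ is compact, a further subsequence of $(Y^{(n)},Z^{(n)})$ converges in law to some $(Y,Z)$. Here $Y$ is exponential and $\sum Z_j\le Y$.

Let $\phi\ge0$ be continuous on $[0,\mu]$ and zero on an interval $[0,b]$, $b>0$. Then
$$\mathbb E\sum_j\phi(Z_j^{(n)})=\frac1d\sum_t\phi(\mu q^t)\longrightarrow\int_0^\mu\phi(s)\frac{ds}{\mu s}.$$
The terms with $j>k$ have sum at most $(\max\phi)\,Y^{(n)}/b$, and they vanish unless $Y^{(n)}\ge kb$. The $Y^{(n)}$ are uniformly integrable, because they are nonnegative, converge in law, and have mean $1=\mathbb EY$. We may thus pass to the limit, and $Z$ has intensity $ds/(\mu s)$ on $(0,\mu]$. In particular $\mathbb E\sum Z_j=1$, which forces $\sum Z_j=Y$ almost surely.

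*Part III.* For the lower bound, let the list in Lemma 3.3 consist of $Y$ alone if $b\le Y\le\mu$, and let it be empty otherwise. Then $\kappa=e^{-\mu}+1-e^{-b}$, and we may take $u(s)=se^{-s}\le1/e$.

At the maximum of $s^{-1}\int_0^su$ over $s>0$, this average equals $u(s)$, which means $e^s=1+s+s^2$. The only positive root exceeds 1.79. Hence the average is always less than $1.79e^{-1.79}<0.3$. Since $1/e-e^{-e}>0.301$, condition (8) holds for small $b$ and all $\mu<e$ close to $e$. By Lemma 3.3 and Part II these $\mu$ are admissible, so $\mu^*\ge e$.

For the upper bound, note that at most $\lfloor Y/2.2\rfloor$ terms of a nonnegative sequence with sum $Y$ can be as large as 2.2. Taking expectations, we find that every admissible $\mu\ge2.2$ satisfies
$$\frac1\mu\ln\frac\mu{2.2}\le\frac1{e^{2.2}-1}<0.1247.$$
At $\mu=3.34$ the left side exceeds 0.1249. By Parts I and II every number in $(1,\mu^*)$ is admissible. Hence $\mu^*\le3.34$. □

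Above $\mu^*$ the residual set is small, but Lemma 3.2 shows that it retains interior points over a long range, with no exceptional factors.

COROLLARY 3.1. *Let $0<\alpha<1/2$. For all large $n$ and every $\mu\in(1,\alpha\ln d]$, the set $R_n(\mu)$ has nonempty interior in $\Delta$.*

*Proof.* Choose $\alpha<\alpha_1<\alpha_2<\alpha_3=1/2$, and choose $\epsilon$ with $(1+\epsilon)/(1-2\epsilon)<\alpha_1/\alpha$. Then $GW\le p$ for large $d$, so Lemma 3.2 applies with $S=W$ and $t_0=0$. Every $(y_1,\dots,y_n)\in I_1\times\dots\times I_n$ is represented by disjoint sets $T_1,\dots,T_n$. Let $T_0$ consist of all remaining indices. □

## 4. Illustrative Example and Discussion

The loss caused by overlap is visible already for $n=3$. Take barycentric covers with $\mu=4/3$, so that the $s^i$ are the barycenters of the facets, and consider $x=(4,3,1,1)/9$.

In corner 0 this point has coordinates $(1,3,1,1)/6$. In corner 1 of that simplex it has coordinates $(1,1,1,1)/4$. It is therefore the very center of an inner simplex which is deleted.

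But $x$ also lies in corner 1 of $\Delta$, with coordinates $(4,0,1,1)/6$. A point with at most three nonzero coordinates has a coordinate of at least $1/3$. It thus lies in a corner, where it again has at most three nonzero coordinates. Hence $x$ is never removed.

Table I summarizes the behavior of barycentric uniform covers for fixed $\bar\mu$ and $n\to\infty$.

Table I. Fraction of $\Delta$ removed by the inner simplices

| Range | Best choice of factors $\mu\le\bar\mu$ | Factor $\bar\mu$ at every step, unlimited depth |
|---|---|---|
| $1<\bar\mu<2$ | tends to 0 for every depth $e^{o(n)}$ | tends to 0 |
| $2<\bar\mu<\mu^*$ | tends to 1 at depth $O(n)$ | tends to 0 |
| $\bar\mu>\mu^*$ | tends to 1 at depth $O(n)$ | tends to 1 |

The middle range contains the interval $(2,e)$. There, always taking the longest permitted extension removes almost nothing. Shortening the extensions so that different branches delete the same points removes almost everything.

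REMARKS. (1) The results concern high dimension, and the constants have not been optimized. For example, with $d=5000$, $\mu\le3/2$ and $10^9$ levels, (4) bounds the removed fraction by $10^{-6}$. The estimate says nothing in small dimensions.

(2) We have measured the volume which leaves the search through inner simplices. This does not bound the running time, since the corners may still improve the lower bounds.

(3) Covers with unequal factors $\mu_i$ are not treated, and (3) is informative only when all barycentric coordinates of the centers are small. We do not know whether the threshold 2 persists for unequal factors. The exact value of $\mu^*$ and the behavior at the two critical values also remain open.
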